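# A binomial law for the local minima of single neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a sigmoid neuron with $d$ weights, trained with the square loss on any $n$ patterns, has on average at most $\binom nd$ local minima when the desired outputs are drawn from a density that matches the transfer function. This bound is exact. For the logistic function it holds, up to a polylogarithmic factor per dimension, for arbitrary outputs in $[0,1]$ after a tiny perturbation, while unrestricted outputs can produce $\Omega(n\log n)$ minima already in one dimension.

## 1 INTRODUCTION

A neuron with weight vector $\mathbf w\in\mathbf R^d$ and transfer function $\phi$ responds to a pattern $\mathbf x\in\mathbf R^d$ with $\phi(\mathbf x\cdot\mathbf w)$. Training it with the square loss on patterns $X=(\mathbf x_1,\dots,\mathbf x_n)$ and desired outputs $\mathbf y=(y_1,\dots,y_n)$ means minimizing the error function

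$$E(\mathbf w)=\frac12\sum_{t=1}^n\big(\phi(\mathbf x_t\cdot\mathbf w)-y_t\big)^2 .$$

Let $N(X,\mathbf y)$ be the number of its local minima. For the logistic function $\phi(z)=1/(1+e^{-z})$, Auer, Herbster and Warmuth [AHW95] constructed examples with $\lfloor n/d\rfloor^d$ local minima. Khovanskii's theory [Kho91] bounds the number of nondegenerate minima by $2^{O(n^2)}$. We ask where in this gap the truth lies.

Call a set of $d$ examples a *basis* if their patterns are linearly independent, and let $b(X)\le\binom nd$ be the number of bases. This number turns out to govern the local minima. In [AHW95] each transfer function is given a matching loss. Here we give it a *matching density* on the desired outputs,

$$q_\phi(y)\ \propto\ \phi'(\phi^{-1}(y)),$$

which is $6y(1-y)$ for the logistic function. We prove that for independent outputs with this density, *every* sequence of patterns has at most $b(X)$ local minima on average. Moreover, the average can be brought arbitrarily close to $b(X)$ by changing only the lengths of the patterns. Hence, for all $n\ge d\ge 1$,

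$$\sup_X\ \mathbb E\,N(X,\mathbf y)=\binom nd .$$

The identity holds for the logistic function, the hyperbolic tangent, the arctangent and the Gaussian distribution function, among others.

This explains the count of [AHW95]: the patterns used there lie on the coordinate axes and have exactly $\lfloor n/d\rfloor^d$ bases. It also improves that count. For $n=3d/2$ the axis construction gives one minimum, whereas $\binom nd$ is exponentially large. With the best choice of $d$, the number of minima obtained from $n$ examples rises from $3^{n/3}$ to the order of $2^n/\sqrt n$.

The binomial coefficient is not an artifact of the matching density. For the logistic function and independent outputs with any densities on $(0,1)$ bounded by $1/\varepsilon$, we obtain $\mathbb E N\le(1.62/\varepsilon)^d\,b(X)$. We then let an adversary choose both the patterns and the outputs in $[0,1]$, after which each output is moved at random by at most $2\varepsilon$. In this case

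$$\mathbb E\,N\le (C\lambda\ln\lambda)^d\,b(X),\qquad \lambda=\ln(100n/\varepsilon),$$

with an absolute constant $C$. Even a perturbation of size $2^{-n}$ therefore leaves only $n^{O(d)}$ minima on average. Without any perturbation, a bound of the same form holds for the minima of depth at least $\varepsilon$. None of these results restricts the size of the patterns or of the weights.

For unrestricted real outputs the law fails. We construct $n$ one-dimensional examples with $\Omega(n\log n)$ local minima, so the rate of one minimum per example in [AHW95] can be exceeded by an unbounded factor. We do not determine the worst case for unperturbed outputs in $[0,1]$ when arbitrarily shallow minima are counted.

Spurious minima of a single neuron were exhibited in [SS89, BRS89], and the axis construction was carried over to rectified linear neurons in [SaS16]. Finiteness of the critical points for generic data was studied in [FM93, Son96], and [Son96] includes a rough upper bound. Polynomial bounds for sums of sigmoids are available when the linear forms come from a bounded part of a lattice [LL26]. For Gaussian patterns, exponential growth rates have been obtained from the Kac–Rice formula [MBB20, MS26]. Our patterns are arbitrary. The closest results in form concern sparse polynomial systems. Bürgisser, Ergür and Tonelli-Cueto [BET19] bound the expected number of positive solutions by a multiple of a binomial coefficient, and we borrow their use of the Cauchy–Binet formula inside an integral. Bihan [Bih26] constructs systems with a binomial number of positive solutions. Our perturbation model is the smoothed analysis of [ST04], and the use of Taylor polynomials together with Bézout's theorem follows Yomdin [Yom85].

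Section 2 provides a counting formula. Section 3 proves the binomial law, Section 4 treats small perturbations, and Section 5 gives the examples that exceed the law.

Two observations drive the proof of the law. First, suppose the lengths of the patterns are widely separated, as in the one-dimensional construction of [AHW95]. If we fit the examples of one basis, every other example is either saturated or too short to matter, so each basis yields a minimum. Second, at a local minimum the determinant of the Hessian can only grow if we delete the concave terms of the error function. The resulting determinant splits into one summand per basis. For the matching density, a tangent line inequality shows that each summand accounts for at most one minimum on average.

## 2 PRELIMINARIES

We assume that the patterns span $\mathbf R^d$, since otherwise $E$ depends only on the projection of $\mathbf w$ onto their span. We write $z_t=\mathbf x_t\cdot\mathbf w$. A basis is regarded as a set $B$ of indices, and $\Delta_B=|\det(\mathbf x_t)_{t\in B}|$. The number $N(X,\mathbf y)$ counts all points at which $E$ has a local minimum, strict or not, and may be infinite.

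For a twice continuously differentiable $\phi$, the gradient and the Hessian of $E$ are

$$\nabla E=\sum_t(\phi(z_t)-y_t)\phi'(z_t)\,\mathbf x_t,\qquad H=\sum_t h(z_t,y_t)\,\mathbf x_t\mathbf x_t^T,$$

where

$$h(z,y)=\phi'(z)^2+(\phi(z)-y)\phi''(z).$$

We put $h^+=\max(h,0)$. The symbols $\prec$ and $\preceq$ refer to the positive semidefinite order. Recall that $0\prec H\preceq H'$ implies $\det H\le\det H'$.

The next definition is a quantitative form of the minimum-containing sets of [AHW95].

**Definition 2.1** A compact set $W\subset\mathbf R^d$ is a *well* of a continuous function if the minimum of the function on $W$ is smaller than its minimum on the boundary of $W$. The difference is the *depth* of the well.

Every well has a local minimum in its interior, so wells with disjoint interiors give distinct minima. Our upper bounds use the following formula of Kac–Rice type.

**Lemma 2.2** *Let $U\subset\mathbf R^d$ be open, let $P_t,Q_t:U\to\mathbf R$ be continuously differentiable, and let*

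$$G(\mathbf w,\mathbf y)=\sum_t\big(P_t(\mathbf w)-y_t\big)Q_t(\mathbf w)\,\mathbf x_t .$$

*Let $B$ be a basis with $Q_t>0$ on $U$ for all $t\in B$, and write $\mathbf y'=(y_t)_{t\notin B}$. Then for every Borel function $f\ge0$,*

$$\int_{\mathbf R^n}\ \sum_{\mathbf w\in U:\ G(\mathbf w,\mathbf y)=0}f(\mathbf w,\mathbf y)\,d\mathbf y=\int_U\int_{\mathbf R^{n-d}}f(\mathbf w,\mathbf y)\,\frac{|\det\partial G/\partial\mathbf w|}{\Delta_B\prod_{t\in B}Q_t(\mathbf w)}\,d\mathbf y'\,d\mathbf w .$$

*On the right, $\mathbf y$ is the unique extension of $\mathbf y'$ with $G(\mathbf w,\mathbf y)=0$.*

**Proof.** The equation $G=0$ is linear in $\mathbf y_B=(y_t)_{t\in B}$, with a matrix of absolute determinant $\Delta_B\prod_{t\in B}Q_t>0$. It therefore defines a continuously differentiable map $\Psi:(\mathbf w,\mathbf y')\mapsto\mathbf y$. The absolute Jacobian determinant of $\Psi$ is $|\det\partial\mathbf y_B/\partial\mathbf w|$. By implicit differentiation this is the fraction on the right. The lemma is now the area formula $\int f\,|\det\Psi'|=\int\sum_{v\in\Psi^{-1}(\mathbf y)}f(v)\,d\mathbf y$ [Fed69, 3.2.5]. $\square$

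If $\phi'>0$, the lemma applies to $G=\nabla E$ with any basis. When $f$ is the indicator of $\det H=0$, the right side vanishes. Thus for almost every $\mathbf y$ the local minima are exactly the critical points with $H\succ0$. In the same way, for almost every $\mathbf y$ no critical point lies in a given null set of weight vectors.

## 3 THE BINOMIAL LAW

We use two properties of the transfer function.

(S1): $\phi$ is twice continuously differentiable, $\phi'>0$, and the interval $J=\phi(\mathbf R)$ is bounded.

(S2): The function $\rho=(\phi^{-1})'$ is convex on $J$.

For the logistic function $\rho(y)=1/y+1/(1-y)$, for the hyperbolic tangent $\rho(y)=1/(1-y^2)$, and for the arctangent $\rho(y)=1/\cos^2y$. All three are convex. Property (S2) also holds whenever $\phi'$ is log-concave, as for the Gaussian distribution function. In that case $1/\rho$ is positive and concave, because its derivative at $\phi(z)$ is $\phi''(z)/\phi'(z)$.

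Since $\phi^{-1}$ is unbounded at both ends of $J$, a convex $\rho$ tends to infinity there and has a positive minimum. So the *matching density*

$$q_\phi(y)=\frac1{Z\rho(y)},\qquad Z=\int_J\frac{dy}{\rho(y)}=\int_{\mathbf R}\phi'(z)^2\,dz,$$

is well defined. For $\Lambda>0$ let $X_\Lambda=(\Lambda\mathbf x_1,\Lambda^2\mathbf x_2,\dots,\Lambda^n\mathbf x_n)$. These patterns have the same bases as $X$.

**Theorem 3.1** *Let $\phi$ satisfy (S1) and (S2), and let $y_1,\dots,y_n$ be independent with density $q_\phi$. Then for all patterns $X$,*

$$\mathbb E\,N(X,\mathbf y)\le b(X)\qquad\text{and}\qquad\lim_{\Lambda\to\infty}\mathbb E\,N(X_\Lambda,\mathbf y)=b(X).$$

*In particular, $\sup_X\mathbb E\,N(X,\mathbf y)=\binom nd$ for all $n\ge d\ge1$.*

### 3.1 ONE MINIMUM PER BASIS

The lower bound involves no randomness.

**Theorem 3.2** *Let $\phi$ satisfy (S1) and let $y_t\in J\setminus\{\phi(0)\}$ for all $t$. Then $N(X_\Lambda,\mathbf y)\ge b(X)$ for all sufficiently large $\Lambda$.*

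**Proof.** In this proof $z_t=\Lambda^t\mathbf x_t\cdot\mathbf w$. Let $V_t$ be a compact interval that contains $\phi^{-1}(y_t)$ in its interior and does not contain $0$. For each basis $B$ put

$$W_B=\{\mathbf w:\ z_t\in V_t\text{ for all }t\in B\}.$$

In the coordinates $(z_t)_{t\in B}$ this is a box that does not depend on $\Lambda$.

Let $j\notin B$ and write $\mathbf x_j=\sum_{t\in B}c_t\mathbf x_t$. If $\mathbf x_j=0$ then $z_j=0$. Otherwise let $i$ be the least index with $c_i\ne0$. Uniformly on $W_B$,

$$z_j=\sum_{t\in B}c_t\Lambda^{j-t}z_t=\Lambda^{j-i}\big(c_iz_i+O(1/\Lambda)\big).$$

Here $c_iz_i$ has a fixed sign and is bounded away from $0$ and $\infty$. If $j<i$, then $z_j\to0$ uniformly on $W_B$. If $j>i$, then $z_j$ tends uniformly to $+\infty$ or uniformly to $-\infty$. In every case the loss of example $j$ converges uniformly to a constant.

On the box, $E$ therefore converges uniformly to a constant plus $\frac12\sum_{t\in B}(\phi(z_t)-y_t)^2$. This sum vanishes at an interior point and has a positive minimum on the boundary. So $W_B$ is a well for large $\Lambda$.

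If $B'$ is another basis, choose $j\in B'\setminus B$. The limits above show that $z_j\notin V_j$ on $W_B$ for large $\Lambda$. Thus $W_B$ and $W_{B'}$ are disjoint. $\square$

### 3.2 AN UPPER BOUND WITH ONE TERM PER BASIS

For a probability density $q$ on $J$, extended by zero to $\mathbf R$, define

$$k_q(z)=\sup_{y\in J}\frac{q(y)\,h^+(z,y)}{\phi'(z)},\qquad\kappa(q)=\int_{\mathbf R}k_q(z)\,dz .$$

The function $k_q$ is measurable because it is a supremum of continuous functions.

**Theorem 3.3** *Let $\phi$ satisfy (S1), and let $y_1,\dots,y_n$ be independent with densities $q_1,\dots,q_n$ on $J$. Then for all patterns $X$,*

$$\mathbb E\,N(X,\mathbf y)\le\sum_{B\text{ basis}}\ \prod_{t\in B}\kappa(q_t).$$

**Proof.** Write $h_t^+=h^+(z_t,y_t)$. We have $H\preceq\sum_th_t^+\mathbf x_t\mathbf x_t^T$. Wherever $H\succ0$, the Cauchy–Binet formula therefore gives

$$\det H\le\det\sum_th_t^+\mathbf x_t\mathbf x_t^T=\sum_B\Delta_B^2\prod_{t\in B}h_t^+ .$$

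Let $f_B=\Delta_B^2\prod_{t\in B}h_t^+/\det H$ where $H\succ0$, and let $f_B=0$ elsewhere. Then $\sum_Bf_B\ge1$ wherever $H\succ0$. So almost surely

$$N(X,\mathbf y)\le\sum_B\ \sum_{\mathbf w:\ \nabla E(\mathbf w)=0}f_B(\mathbf w,\mathbf y).$$

To the term indexed by $B$ we apply Lemma 2.2 with this same basis and with $f=f_B\prod_tq_t(y_t)$. The factor $\det H$ cancels, and the expectation of the term is at most

$$\int_{\mathbf R^d}\int_{\mathbf R^{n-d}}\Delta_B\prod_{t\in B}\frac{q_t(y_t)h_t^+}{\phi'(z_t)}\ \prod_{t\notin B}q_t(y_t)\ d\mathbf y'\,d\mathbf w .$$

The first product is at most $\prod_{t\in B}k_{q_t}(z_t)$, which does not depend on $\mathbf y'$. The second product integrates to one over $\mathbf y'$. Finally, $\Delta_B\,d\mathbf w=\prod_{t\in B}dz_t$. So the integral is at most $\prod_{t\in B}\kappa(q_t)$. $\square$

### 3.3 THE MATCHING DENSITY

**Lemma 3.4** *If $\phi$ satisfies (S1) and (S2), then $\kappa(q_\phi)=1$.*

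**Proof.** Let $p=\phi(z)$. Then $\phi'(z)=1/\rho(p)$ and $\phi''(z)=-\rho'(p)/\rho(p)^3$, so

$$h(z,y)=\frac{\rho(p)+\rho'(p)(y-p)}{\rho(p)^3}.$$

The numerator is the tangent to $\rho$ at $p$, evaluated at $y$. By convexity it is at most $\rho(y)$, with equality at $y=p$. Hence $h^+(z,y)\le\rho(y)\phi'(z)^3$ and $k_{q_\phi}(z)=\phi'(z)^2/Z$. This function has integral one. $\square$

**Proof of Theorem 3.1.** Theorem 3.3 and Lemma 3.4 give the upper bound for $X$ and for every $X_\Lambda$. Almost surely no $y_t$ equals $\phi(0)$, so Theorem 3.2 and Fatou's lemma give $\liminf_{\Lambda\to\infty}\mathbb E\,N(X_\Lambda,\mathbf y)\ge b(X)$. Patterns in general position have $b(X)=\binom nd$. $\square$

Other bounded densities cost a constant factor per weight, however many examples there are.

**Corollary 3.5** *Let $\phi$ be the logistic function, and let $y_1,\dots,y_n$ be independent with densities on $(0,1)$ bounded by $1/\varepsilon$. Then $\mathbb E\,N(X,\mathbf y)\le(1.62/\varepsilon)^d\,b(X)$ for all $X$, and*

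$$\binom nd\le\sup_X\mathbb E\,N(X,\mathbf y)\le\Big(\frac{1.62}{\varepsilon}\Big)^d\binom nd .$$

**Proof.** With $p=\phi(z)$ we have $\phi'=p(1-p)$ and $\phi''=(1-2p)\phi'$. For $p\le1/2$ and $y\in[0,1]$,

$$\frac{h(z,y)}{\phi'(z)^2}=1+\frac{(p-y)(1-2p)}{p(1-p)}\le3-\frac1{1-p}\le2. \tag{1}$$

For $p\ge1/2$ the same bounds hold with $p$ and $1-p$ exchanged. Since $dp=\phi'(z)\,dz$,

$$\kappa(q_t)\le\frac2\varepsilon\int_0^{1/2}\Big(3-\frac1{1-p}\Big)dp=\frac{3-2\ln2}{\varepsilon}<\frac{1.62}{\varepsilon}.$$

Theorem 3.3 gives the upper bounds. The lower bound follows from Theorem 3.2 as before. $\square$

**Remark.** The densities in the bound $(1.62/\varepsilon)^d\,b(X)$ may depend on the patterns. The bound thus covers the outputs of any teacher, corrupted by independent noise that has bounded density and keeps them in $(0,1)$.

## 4 MINIMA FOR SLIGHTLY PERTURBED OUTPUTS

From now on $\phi$ is the logistic function. We reduce the dependence on $1/\varepsilon$ to a logarithmic one.

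**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/3$ and $\lambda=\ln(100n/\varepsilon)$. Let $y_1,\dots,y_n$ be independent and uniform on intervals $I_1,\dots,I_n\subset[\varepsilon,1-\varepsilon]$ of length $\varepsilon$. Then for all patterns $X$,*

$$\mathbb E\,N(X,\mathbf y)\le(C\lambda\ln\lambda)^d\,b(X).$$

For every number in $[0,1]$ there is such an interval all of whose points are within $2\varepsilon$ of that number. The theorem therefore applies near arbitrary outputs in $[0,1]$.

We compare $\nabla E$ with a piecewise polynomial vector field. An approximation may destroy shallow minima, so we compare the integrals of Lemma 2.2 and not the minima themselves. Put

$$\eta=e^{-\lambda}=\frac{\varepsilon}{100n}\le\frac1{300},\qquad K=7\lambda .$$

Cut $[-K,K]$ into pieces at the points $\pm1,\pm2,\pm4,\dots$. The pieces have $k=O(\ln\lambda)$ endpoints in all.

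Each of the intervals $[-1,1]$ and $\pm[2^j,2^{j+1}]$, $j\ge0$, is the middle half of a diameter of a complex disc of radius at least one. On these discs $\phi$ is holomorphic and bounded by an absolute constant, since the first is $|z|\le2$ and the others lie in $|\mathrm{Re}\,z|\ge1/2$. By Cauchy's estimates, the Taylor polynomial of degree $m$ at the midpoint approximates $\phi$ and its first two derivatives on the interval within $O(m^22^{-m})$. Hence there is a function $\psi$, polynomial of degree at most $m=O(\lambda)$ on each piece, such that inside the pieces

$$|\psi^{(i)}-\phi^{(i)}|\le\eta^{12}\le\eta^4\phi',\qquad i=0,1,2.$$

The last inequality uses $\phi'\ge e^{-K}/4=\eta^7/4$ on $[-K,K]$. Set

$$P(z)=\psi(z)+\eta^2z,\qquad Q(z)=\psi'(z).$$

Since $|\phi''|\le\phi'$, we have $Q>0$ and

$$\Big|\frac Q{\phi'}-1\Big|\le\eta^4,\qquad\Big|\frac{\phi'}Q-1\Big|\le2\eta^4,\qquad\Big|\frac{Q'}Q-\frac{\phi''}{\phi'}\Big|\le3\eta^4. \tag{2}$$

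The hyperplanes on which some $z_t$ equals an endpoint divide the weight space into open *cells*. On a cell, the set $A=\{t:|z_t|<K\}$ of *active* examples is constant, and

$$\tilde G(\mathbf w,\tilde{\mathbf y})=\sum_{t\in A}\big(P(z_t)-\tilde y_t\big)Q(z_t)\,\mathbf x_t$$

is a polynomial of degree at most $2m$ in $\mathbf w$. Let $\tilde H=\partial\tilde G/\partial\mathbf w$. We abbreviate $D_t=\phi'(z_t)$ and put

$$\Gamma=\sum_{t\in A}D_t^2\,\mathbf x_t\mathbf x_t^T,\qquad\mathbf g=\sum_{t\notin A}(\phi(z_t)-y_t)D_t\,\mathbf x_t .$$

If $A$ contains a basis, then $\Gamma\succ0$. In that case we define $\tilde y_t=y_t$ for $t\notin A$, and for $t\in A$

$$e_t=D_t\,\mathbf x_t\cdot\Gamma^{-1}\mathbf g,\qquad\tilde y_t=P(z_t)-\frac{D_t}{Q(z_t)}\big(\phi(z_t)-y_t+e_t\big). \tag{3}$$

The corrections $e_t$ transfer the gradient of the inactive examples to the active ones.

**Lemma 4.2** *Let $\mathbf y\in[\varepsilon,1-\varepsilon]^n$, and let $\mathbf w$ be a point of a cell with $\nabla E(\mathbf w)=0$ and $H\succ0$. Then $A$ contains a basis, and*

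$$\tilde G(\mathbf w,\tilde{\mathbf y})=0,\qquad\max_t|\tilde y_t-y_t|\le\eta,\qquad\tilde H(\mathbf w,\tilde{\mathbf y})\succeq H .$$

**Proof.** Write $h_t=h(z_t,y_t)=D_t\big(D_t+(\phi(z_t)-y_t)(1-2\phi(z_t))\big)$.

Let $t\notin A$. Then $\phi(z_t)$ is within $\eta^7\le\varepsilon/8$ of $0$ or $1$, and $D_t\le\eta^7$. The numbers $\phi(z_t)-y_t$ and $1-2\phi(z_t)$ have opposite signs, and their absolute values are at least $7\varepsilon/8$ and $11/12$. Hence $h_t\le-\varepsilon D_t/2$. For $t\in A$ we have $h_t\le2D_t^2$ by (1). So $H\succ0$ implies

$$\sum_{t\notin A}D_t\,\mathbf x_t\mathbf x_t^T\prec\frac4\varepsilon\,\Gamma .$$

In particular $\Gamma\succ0$, so $A$ contains a basis. By the Cauchy–Schwarz inequality, every $\mathbf v\in\mathbf R^d$ satisfies

$$(\mathbf g\cdot\mathbf v)^2\le\sum_{t\notin A}D_t\cdot\sum_{t\notin A}D_t(\mathbf x_t\cdot\mathbf v)^2\le\frac{4n\eta^7}{\varepsilon}\,\mathbf v^T\Gamma\mathbf v\le\eta^6\,\mathbf v^T\Gamma\mathbf v .$$

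The choice $\mathbf v=\Gamma^{-1}\mathbf g$ gives $\sum_{t\in A}e_t^2=\mathbf g^T\Gamma^{-1}\mathbf g\le\eta^6$. Thus $|e_t|\le\eta^3$.

Since $\sum_{t\in A}e_tD_t\mathbf x_t=\mathbf g$, definition (3) gives $\tilde G(\mathbf w,\tilde{\mathbf y})=\nabla E(\mathbf w)=0$. For $t\in A$, (2) and (3) give

$$|\tilde y_t-y_t|\le\eta^{12}+\eta^2K+2\eta^4+2\eta^3\le\eta,$$

because $\eta K=7\eta\ln(1/\eta)<1/7$.

Finally, $\tilde H=\sum_{t\in A}\tilde h_t\mathbf x_t\mathbf x_t^T$ with $\tilde h_t=P'Q+(P-\tilde y_t)Q'$, where all functions are evaluated at $z_t$. Using $P'=Q+\eta^2$, (2), (3) and $D_t\le1/4$, we get

$$\begin{aligned}\tilde h_t-h_t&=\eta^2Q+(Q^2-D_t^2)+(\phi-y_t)D_t\Big(\frac{Q'}Q-\frac{\phi''}{\phi'}\Big)+e_tD_t\frac{Q'}Q\\&\ge D_t\big(\tfrac12\eta^2-\eta^4-3\eta^4-2\eta^3\big)>0 .\end{aligned}$$

Together with $h_t<0$ for $t\notin A$, this proves $\tilde H\succeq H$. $\square$

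**Proof of Theorem 4.1.** Almost surely every local minimum lies in a cell and has $H\succ0$. Fix a cell $U$, and let $N_U$ be the number of such minima in $U$. If $A$ contains no basis, then $N_U=0$ by Lemma 4.2. Otherwise fix a basis $B\subset A$. With $I=I_1\times\dots\times I_n$, Lemma 2.2 gives

$$\mathbb E\,N_U=\varepsilon^{-n}\int_U\int\mathbf 1[\mathbf y\in I,\ H\succ0]\ \frac{\det H}{\Delta_B\prod_{t\in B}D_t}\ d\mathbf y'\,d\mathbf w .$$

For fixed $\mathbf w$ we substitute $\tilde{\mathbf y}'=(\tilde y_t)_{t\notin B}$ for $\mathbf y'$. The $e_t$ are affine functions of the inactive outputs alone, and those outputs are unchanged. So the substitution is affine and triangular, with determinant $\prod_{t\in A\setminus B}D_t/Q(z_t)$. Hence

$$\frac{d\mathbf y'}{\prod_{t\in B}D_t}=\prod_{t\in A}\frac{Q(z_t)}{D_t}\cdot\frac{d\tilde{\mathbf y}'}{\prod_{t\in B}Q(z_t)},$$

and the product over $A$ is at most $(1+\eta^4)^n\le2$. Let $\tilde I$ be the cube $I$ enlarged by $\eta$ on every side. By Lemma 4.2,

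$$\mathbb E\,N_U\le2\varepsilon^{-n}\int_U\int\mathbf 1[\tilde{\mathbf y}\in\tilde I,\ \tilde H\succ0]\ \frac{\det\tilde H}{\Delta_B\prod_{t\in B}Q(z_t)}\ d\tilde{\mathbf y}'\,d\mathbf w,$$

where $\tilde{\mathbf y}$ is the extension of $\tilde{\mathbf y}'$ with $\tilde G=0$.

Now apply Lemma 2.2 to $\tilde G$, taking $Q_t=0$ for $t\notin A$. The double integral equals the integral over $\tilde{\mathbf y}\in\tilde I$ of the number of zeros of $\tilde G(\cdot,\tilde{\mathbf y})$ in $U$ with $\tilde H\succ0$. By Bézout's theorem, $d$ equations of degree at most $2m$ in $d$ unknowns have at most $(2m)^d$ solutions with nonsingular Jacobian. Therefore

$$\mathbb E\,N_U\le2(1+2\eta/\varepsilon)^n(2m)^d\le4(2m)^d .$$

It remains to count the cells. An arrangement has at most as many cells as it has subsets of hyperplanes with linearly independent normals, the empty subset included. This follows by induction, since adding a hyperplane increases the number of cells by the number of cells that the others cut out on it [Zas75]. In our arrangement, each such subset is obtained by choosing a basis and then, for each of its members, either one of its $k$ hyperplanes or none. So there are at most $(k+1)^d\,b(X)$ cells, and

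$$\mathbb E\,N\le4\big(2m(k+1)\big)^d\,b(X).$$

The theorem follows from $m=O(\lambda)$ and $k=O(\ln\lambda)$. $\square$

The theorem has a consequence for the worst case.

**Corollary 4.3** *Let $0<\delta\le1$ and $\lambda=\ln(500n^2/\delta)$. For all patterns $X$ and all $\mathbf y\in[0,1]^n$, any family of wells of $E$ with disjoint interiors and depth at least $\delta$ has at most $(C\lambda\ln\lambda)^d\,b(X)$ members.*

**Proof.** Let $\varepsilon=\delta/(5n)$, and choose intervals as in Theorem 4.1 within $2\varepsilon$ of the given outputs. Moving the outputs to any points of these intervals changes $E$ by at most $2n\varepsilon<\delta/2$ everywhere. So each member of the family remains a well, and Theorem 4.1 applies. $\square$

## 5 MORE MINIMA FOR SPECIALLY CHOSEN OUTPUTS

The average in Theorem 3.1 cannot be replaced by a maximum. Take the $d$ unit vectors and $(-1,\dots,-1)$ as patterns, and let all outputs be $\phi(1)$. Then $b(X)=d+1$ and $\sum_tz_t=0$. On the box where $|z_t-1|\le1/2$ for all $t\ne j$, we have $z_j\le-d/2$, so the loss of example $j$ varies by at most $e^{-d/2}$. For large $d$ these $d+1$ disjoint boxes are wells. The origin is one more local minimum, because the patterns sum to zero and $h(0,y)=1/16$.

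If the outputs may leave $[0,1]$, no bound of the form $C^d\binom nd$ holds.

**Theorem 5.1** *There is a constant $c>0$ such that, whenever $\nu=\lfloor n/d\rfloor$ is sufficiently large, some $n$ examples with patterns in $\mathbf R^d$ and outputs in $\mathbf R$ give the logistic neuron at least $(c\,\nu\ln\nu)^d$ local minima.*

We build one narrow packet of oscillations from $2m$ examples. The poles of the logistic function then produce copies of the packet near $w=1,3,5,\dots$ at no further cost. The copy near $k$ shows on the order of $m/k$ oscillations, and the harmonic series supplies the logarithm.

**Lemma 5.2** *For every sufficiently large odd $m$, some function $c_0+\sum_{t=1}^{2m}c_t\phi(x_tw)$ with real $c_t$ and positive $x_t$ has at least $(m\ln m)/360$ wells with disjoint interiors.*

**Proof.** Let $r(u)=u/(1+u^2)$. The partial fraction expansion of the hyperbolic tangent gives

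$$\phi(\pi u)-\frac12=\frac12\tanh\frac{\pi u}2=\frac2\pi\sum_{k=1,3,5,\dots}\frac1k\,r\Big(\frac uk\Big), \tag{4}$$

with locally uniform convergence for $\mathrm{Re}\,u>0$.

Let $\mathcal D=u\,d/du$. The function $\mathcal D^jr$ is odd and rational and vanishes at infinity. Its only poles are $\pm i$, and they have order exactly $j+1$. So $r,\mathcal Dr,\dots,\mathcal D^{2m-1}r$ span the $2m$-dimensional space of functions $u\,p(u^2)/(1+u^2)^{2m}$, where $p$ is a real polynomial of degree less than $2m$. Let $T_m$ be the Chebyshev polynomial. As $m$ is odd, the space contains

$$R(u)=\Big(\frac{2u}{1+u^2}\Big)^m\,T_m\Big(\frac{1-u^2}{1+u^2}\Big).$$

Thus $R=\Pi(\mathcal D)r$ for a real polynomial $\Pi$ of degree less than $2m$. Since $\mathcal D$ commutes with dilations, (4) yields for $w>0$

$$F(w):=\sum_{k=1,3,5,\dots}\frac1k\,R\Big(\frac wk\Big)=\frac\pi2\,\Pi(\mathcal D)\Big[\phi(\pi w)-\frac12\Big]. \tag{5}$$

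We count the wells of $F$. With $\theta(s)=2\arctan e^s$ we have $\theta'(s)=1/\cosh s$ and

$$R(e^s)=\frac{\cos(m\theta(s))}{\cosh^ms}.$$

Fix an odd $k\le m^{1/3}$, and let $w=ke^s$ with $|s|\le1/(8k)$. For odd $j\ne k$ we have $|\ln(k/j)|\ge\ln(1+2/k)\ge1/k$. So the ranges of $w$ for different $k$ are disjoint, and $s_j=\ln(w/j)$ satisfies $|s_j|\ge7/(8k)$. Also $1/\cosh s_j=2r(w/j)$, so (4) gives $\sum_j1/(j\cosh s_j)\le\pi/2$.

We use $x^2/3\le\ln\cosh x\le x^2/2$ for $|x|\le1$. The terms of (5) with index $j\ne k$ have total absolute value at most

$$\frac\pi2\,\cosh^{-(m-1)}\Big(\frac7{8k}\Big)\le2\exp\Big(-\frac{m-1}{4k^2}\Big).$$

At the points where $\cos(m\theta(s))=\pm1$, the term with index $k$ has absolute value at least $k^{-1}\exp(-m/(128k^2))$. Since $m/k^2\ge m^{1/3}\ge k$, this exceeds the preceding bound for large $m$, uniformly in $k$. So $F$ alternates in sign along these points.

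As $s$ runs through its range, $m\theta(s)$ increases by at least $m/(8k)$. Each negative value between two positive ones gives a well. We obtain at least $m/(16\pi k)-2\ge m/(60k)$ wells with disjoint interiors. The sum of $1/k$ over odd $k\le m^{1/3}$ is at least $(\ln m)/6$, so $F$ has at least $(m\ln m)/360$ such wells.

These wells are certified by the signs of $F$ at finitely many points. Now $\mathcal D^j[\phi(\pi w)]$ is the $j$-th derivative of $\phi(\pi e^\tau w)$ with respect to $\tau$ at $0$. In (5), replace each such derivative by its difference quotient with nodes $0,\tau,\dots,j\tau$. For small $\tau>0$ the signs are preserved, and the resulting function has the required form with $x_t=\pi e^{(t-1)\tau}$. $\square$

**Proof of Theorem 5.1.** Let $m$ be the largest odd number with $2m\le\nu$. Take the patterns $x_t$ of Lemma 5.2 and the outputs $y_t=-Yc_t$. Up to an additive constant,

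$$E(w)=Y\sum_tc_t\phi(x_tw)+\frac12\sum_t\phi(x_tw)^2 .$$

The last term lies between $0$ and $m$. For large $Y$, all wells of Lemma 5.2 are therefore wells of $E$. This gives at least $c\,\nu\ln\nu$ local minima in one dimension.

As in [AHW95], place a copy of these examples on each coordinate axis, and fill up to $n$ examples with zero patterns. The error function is then a sum of functions of the separate weights. Every choice of one local minimum per coordinate is a local minimum of the sum. $\square$

### References

[AHW95] P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems 8*, pages 316–322, 1995.

[BET19] P. Bürgisser, A. A. Ergür, and J. Tonelli-Cueto. On the number of real zeros of random fewnomials. *SIAM Journal on Applied Algebra and Geometry*, 3(4), 2019. arXiv:1811.09425.

[Bih26] F. Bihan. Polynomial systems with $\binom{n+k}{n}$ positive solutions. arXiv:2612.02674, 2026.

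[BRS89] M. L. Brady, R. Raghavan, and J. Slawny. Back propagation fails to separate where perceptrons succeed. *IEEE Transactions on Circuits and Systems*, 36(5):665–674, 1989.

[Fed69] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[FM93] C. Fefferman and S. Markel. Recovering a feed-forward net from its output. In *Advances in Neural Information Processing Systems 6*, 1993.

[Kho91] A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

[LL26] P. Lezeau and M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.

[MBB20] A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. In *Mathematical and Scientific Machine Learning*, 2020. arXiv:1912.02143.

[MS26] A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

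[SaS16] I. Safran and O. Shamir. On the quality of the initial basin in overspecified neural networks. In *International Conference on Machine Learning*, 2016. arXiv:1511.04210.

[Son96] E. D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Advances in Computational Mathematics*, 5:245–268, 1996.

[SS89] E. D. Sontag and H. J. Sussmann. Backpropagation can give rise to spurious local minima even for networks without hidden layers. *Complex Systems*, 3(1):91–106, 1989.

[ST04] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

[Yom85] Y. Yomdin. Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology*, 24(2):145–152, 1985.

[Zas75] T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society*, 154, 1975.
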